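# The Cost of Replacing Attention with Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

The programming language C-RASP models a causal transformer as a collection of prefix counts. The known simulation of a transformer with width $d$ and $p$-bit activations spends $O(dp\,2^{pd})$ counts per layer, and Altabaa, Schnabel, and Tomlinson recently proved that $\Omega(2^d/d)$ counts can be necessary. We determine the worst-case cost in their transformer model, including its leading constant. For every depth $D$ and every $p\ge4$, it is $(1-o(1))\,D\,2^{pd}$ as $pd\to\infty$.

We also give an explicit retrieval task, solved with one softmax head per layer and width $m+2$, that requires $D\,2^{pm}$ counts. The same bound holds for the total value dimension of uniform-attention transformers of any depth and any fixed precision, and a variant of the task uses only nine letters. When attention weights are also rounded, the exponent $pd$ remains asymptotically optimal. Finally, we show that the original retrieval task of Altabaa et al. needs exactly $(1+o(1))\,2^m/m$ counts, so no stronger C-RASP bound could have come from that task.

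## 1 Introduction

C-RASP (Yang and Chiang, 2024) is a widely used abstraction of causal transformers in which positions communicate only by counting. Its programs compile to transformers with uniform attention. Conversely, it can simulate fixed-precision softmax transformers without increasing depth (Yang, Cadilhac, and Chiang, 2025). This simulation enumerates all possible queries, so its size is exponential in the product of the width $d$ and the precision $p$.

Altabaa, Schnabel, and Tomlinson (2026, Theorem 1) showed that some exponential cost is unavoidable. One softmax head of width $m+2$ solves their retrieval task with $2^m$ keys. C-RASP needs $\Omega(2^m/m)$ counts for it, and $p'$-bit uniform attention needs total value dimension $2^m/(p'+m)$. A large gap remains between this result and the simulation. The exponent is $d$ instead of $pd$, the bound does not grow with the depth of the simulated transformer, and it weakens as the simulator's precision increases.

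In this work, we remove all three losses and prove a matching upper bound. Informally, we show the following.

> **Theorem (informal).** In the worst case, simulating a softmax transformer of depth $D$, width $d$, and precision $p$ takes $(1-o(1))\,D\,2^{pd}$ prefix counts. That is one count for each layer and each possible residual state.

The lower bound rests on two observations. First, the matrix $(e^{q\cdot k})$ is invertible on the whole fixed-point grid. A head is therefore sensitive to the multiplicity of every key, even when keys are too close together to be retrieved individually. Second, the input can steer which layer a token is recorded in, using control information that does not grow with the depth. Each layer then acts as an independent memory, which a counting program must reproduce.

## 2 Models of Attention & Counting

Logarithms are in base two, and $[D]=\{1,\dots,D\}$.

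**C-RASP: programs with prefix counts.** A program is a straight-line sequence of Boolean and integer streams. It may use symbol tests, Boolean operations, the constant $1$, addition, subtraction, comparison, and *prefix-count nodes* $\#[j\le i:P(j)]$. A designated Boolean stream gives the answer at the last position. As in Altabaa et al. (2026), size is the number of prefix-count nodes. On inputs of bounded length, any predicate of finitely many counts is a Boolean combination of equality tests, so it needs no further nodes.

**Softmax transformers: bounded-precision activations.** Fix a number $f\ge0$ of fractional bits, and let
$$\epsilon=2^{-f},\qquad \mathbb F_p=\{z\epsilon: z\in\mathbb Z,\ -2^{p-1}\le z<2^{p-1}\}.$$
A *$p$-bit transformer* of depth $D$ and width $d$ embeds each symbol in $\mathbb F_p^d$, without positional encoding, and applies $D$ layers. Each head maps states position-wise to query, key, and value vectors over $\mathbb F_p$, and outputs
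$$a_i=\operatorname{round}\left(\frac{\sum_{j\le i}e^{\mathbf q_i\cdot\mathbf k_j}\,\mathbf v_j}{\sum_{j\le i}e^{\mathbf q_i\cdot\mathbf k_j}}\right).\tag{1}$$
Following Altabaa et al., the ratio is exact before it is rounded into $\mathbb F_p$. The next state lies in $\mathbb F_p^d$ and is a function of the current state and the head outputs. The final state at the last position determines acceptance.

Bounds on arbitrary transformers allow any rounding map unless stated otherwise. Our constructions round down, as in Yang et al. (2025), and clip at the ends of the range. They use one head per layer and an update of the form $h\mapsto g(h+W_Oa)$. We call such a transformer *standard* if its query, key, and value maps are linear and $g$ is a residual ReLU network with one hidden layer.

**Uniform attention: prefix averages.** Attention is *uniform* if all queries and keys are zero. The *total value dimension* $V$ is the sum of the value dimensions over all heads and layers. If there are $D'$ layers and each has value dimension at most the width $d'$, then $V\le D'd'$.

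**Weight-rounded transformers: rounding inside attention.** Yang et al. (2025, Definition B.2) also round down each summand in (1):
$$a_i=\operatorname{round}\left(\frac{\sum_{j\le i}\operatorname{round}(e^{\mathbf q_i\cdot\mathbf k_j}\,\mathbf v_j)}{\sum_{j\le i}\operatorname{round}(e^{\mathbf q_i\cdot\mathbf k_j})}\right).\tag{2}$$
We call these transformers *weight-rounded*. If the denominator vanishes, we use the plain average of the values. This never happens in our constructions.

### 2.1 Additional Related Work

**Lower bounds by counting states.** Counting configurations is a classical method for counter machines (Fischer, Meyer, and Rosenberg, 1968). Huang et al. (2025) apply it to C-RASP, and Altabaa et al. (2026) apply it to both C-RASP and uniform attention. Our Lemma 1 is their argument, stated for longer suffixes. Our contribution is the family of inputs to which it is applied.

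**Retrieval and succinctness.** Retrieval tasks separate attention from recurrent models (Sanford, Hsu, and Telgarsky, 2023; Bhattamishra et al., 2024), and additional precision can replace width in a lookup head (Strobl, Angluin, and Frank, 2025). Bergsträßer, Cotterell, and Lin (2025) prove exponential succinctness gaps between hard-attention transformers and both temporal logic and RNNs. These works do not determine the number of prefix counts needed to simulate a deep transformer.

**Memory of attention.** For a single attention operation, Chen et al. (2026) give nearly tight space bounds for streaming approximation. Jenkinson Alvarez (2026) relates the dimension of an exact continuous state to the rank of the attention kernel, using the linear independence of exponentials. We use the same independence, but with discrete tokens, a one-bit output, and many layers. For transformers that round every operation, Henry, Rizvi-Martel, and Hahn (2026) bound the height of an associated automaton by a quantity linear in depth and exponential in head dimension.

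## 3 Methodology

### 3.1 The Cascaded Retrieval Task

Fix $m,D\ge1$. A token is a triple $(k,v,u)$ consisting of a key $k\in\mathbb F_p^m$ and one of five *control pairs*
$$(v,u)\in\mathcal C=\{(0,0),\ (1,0),\ (-1,0),\ (1,1),\ (-1,-1)\}.$$
Here $v$ is the token's value and $u$ is what it currently contributes. We call the token *neutral* if $v=0$, *dormant* if $u=0\ne v$, and *active* if $u=v\ne0$.

**Definition 1 (Cascaded retrieval).** For an input $(k_i,v_i,u_i)_{i=1}^n$, set $u_i^0=u_i$. For $\ell=1,\dots,D$, define
$$\Phi_i^\ell=\sum_{j\le i}e^{k_i\cdot k_j}\,u_j^{\ell-1},\qquad u_i^\ell=\begin{cases}v_i&\text{if }\Phi_i^\ell<0,\\ u_i^{\ell-1}&\text{otherwise.}\end{cases}$$
The input is accepted if $u_n^D=1$.

At each stage, the active tokens cast a similarity-weighted vote. A dormant token becomes active when its vote is negative.

For $D=1$, this extends the task of Altabaa et al. whenever $\mathbb F_p$ contains a positive $\gamma$ with $\gamma^2\ge\frac12\ln(3m)$. Take keys in $\{\pm\gamma\}^m$, make the database items active, and let the query be $(k,1,0)$. By their analysis, the vote has the sign of the queried value.

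### 3.2 From Transformers to Program Size

Let $\operatorname{cost}(D,d,p)$ be the least $s$ with the following property. For every $p$-bit transformer of depth $D$ and width $d$, and for every $n$, some C-RASP program with at most $s$ prefix-count nodes agrees with the transformer on all inputs of length at most $n$. Define $\operatorname{cost}^{\mathrm{wr}}(D,d,p)$ in the same way for weight-rounded transformers.

The program may depend on $n$ and may have any depth. Both freedoms make our lower bounds stronger.

## 4 Results

### 4.1 Main Separation Result

Our first theorem keeps the width $m+2$ and the single head of the original separation, and raises both lower bounds to $D\,2^{pm}$.

**Theorem 1 (Cascaded retrieval separation).** *Fix $m,D\ge1$ and $p\ge f+6$. Let $S=D\,2^{pm}$ and $n\ge3S$. Then:*

1. *A standard $p$-bit transformer with depth $D$, one head per layer, width $m+2$, and feedforward width $26$ solves cascaded retrieval at all lengths. All its parameters lie in $\mathbb F_p$.*
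2. *Every C-RASP program that solves the task up to length $n$ has at least*
$$S\cdot\frac{\log(n/(3S))}{\log n}$$
*prefix-count nodes. Thus it needs $S/2$ nodes at $n=9S^2$, and $S$ nodes for all sufficiently large $n$.*
3. *Every $p'$-bit uniform-attention transformer, of any depth, that solves the task up to length $n$ has*
$$V\ge S\cdot\frac{\log(n/(3S))}{p'+\log n}.$$
*Thus, for every $p'$, it needs $V\ge S$ for all sufficiently large $n$.*

### 4.2 The Worst-Case Cost of Simulation

Theorem 1 spends two coordinates on control information. With nonlinear position-wise maps, which the model of Yang et al. (2025) also permits, the control information can be confined to a vanishing fraction of the states.

**Theorem 2 (Optimal simulation cost).** *Fix $D,d\ge1$ and $p\ge4$. Then:*

1. *For softmax transformers,*
$$D\,(2^{pd}-11^d-1)\ \le\ \operatorname{cost}(D,d,p)\ \le\ D\,2^{pd}.$$
2. *For weight-rounded transformers with $d\ge6$ and $p\ge f+2$,*
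$$D\left(\frac{2^{(p-1)(d-5)}}{d^2}-1\right)\ \le\ \operatorname{cost}^{\mathrm{wr}}(D,d,p)\ \le\ D\,2^{pd}.$$

*The upper bounds allow any number of heads, and the lower bounds use one head per layer. On sufficiently long inputs, the lower bounds also hold for the total value dimension of uniform-attention simulators of any depth and any fixed precision.*

Since $11^d\le2^{7pd/8}$ for $p\ge4$, the first part gives
$$\operatorname{cost}(D,d,p)=\bigl(1-O(2^{-pd/8})\bigr)\,D\,2^{pd},$$
uniformly in $D$. The second gives $\operatorname{cost}^{\mathrm{wr}}(D,d,p)=D\,2^{(1-o(1))pd}$ as both $p$ and $d$ grow. The exponent in the simulation of Yang et al. (2025) is therefore asymptotically optimal.

### 4.3 Fixed Alphabets and the Original Task

Both retrieval tasks have exponentially many symbols. The separation does not depend on this feature.

**Theorem 3 (Separation over nine letters).** *Let $m,D,p,S$ be as in Theorem 1. There is a standard $p$-bit transformer over a nine-letter alphabet, with depth $D+pm$, width $m+4$, and description length polynomial in $D,p,m$, such that:*

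1. *Every C-RASP program that agrees with it up to length $(33pmS)^2$ has at least $S/2$ prefix-count nodes.*
2. *On sufficiently long inputs, C-RASP needs $S$ nodes, and uniform attention of any fixed precision needs $V\ge S$.*

We finally return to the task of Altabaa et al. Its input lists $L=2^m$ key–value items with binary values, in a fixed order of the keys. A query key follows, and its value must be returned. They show that the optimal number of counts lies between $L/\log(L+1)$ and $L$.

**Theorem 4 (The original retrieval task).** *For this task:*

1. *The minimum number of prefix-count nodes is $\bigl(1+O(\tfrac{\log m}{m})\bigr)\,2^m/m$. A program of counting depth two achieves this bound.*
2. *Every $p$-bit uniform-attention transformer with a nondecreasing rounding map needs $V\ge2^m/(2p)$.*

The second part covers rounding down and rounding to nearest. At the precision $p=\Theta(\log m)$ of the original softmax construction, it improves the bound $2^m/(p+m)$ by a factor of order $m/\log m$.

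Theorems 1–4 are proved in Appendices A–D, respectively.

## 5 Discussion

**Different roles of precision.** One extra bit per coordinate in the softmax transformer multiplies the worst-case simulation cost by about $2^d$. Extra bits in the uniform-attention simulator only postpone the length at which it fails. The order of quantifiers matters here: the precision-free bounds fix $p'$ and then let $n$ grow.

**Layers cannot share counts.** All layers read the same input, so one might expect a simulator to reuse counts across them. Theorem 2 shows that in the worst case such reuse saves only a vanishing fraction, even when $D$ is far larger than the number of states.

**Scope of the results.** Our bounds concern exact agreement on all inputs up to a given length. The constructions use downward rounding to read the sign of an average that can be very small, and they make no claim about approximation or learning. For standard transformers, our lower bound is two residual coordinates short of the general upper bound. For weight-rounded transformers, we determine the leading term of the exponent but not the leading constant.

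## 6 Conclusion

Replacing content-dependent attention with prefix counting costs, in the worst case, essentially one count per layer and per residual state. Tracking the full histogram of states is thus an asymptotically optimal simulation. Determining the exact order of the cost for weight-rounded transformers remains open.

## A The Separation on Cascaded Retrieval

### A.1 Definitions and Conventions

We write $\mathbf 1_k$ for the indicator vector of $k$, and $\|\cdot\|$ for the sum of the absolute values of the entries of an array.

A set $\mathcal X$ of words of a common length $t$ is *$n$-separated* for a task if the following holds. For all distinct $x,x'\in\mathcal X$, there is a nonempty word $w$ with $t+|w|\le n$ such that exactly one of $xw$ and $x'w$ is accepted.

**Lemma 1 (Counting separated prefixes).** *Let $\mathcal X$ be $n$-separated, with $|\mathcal X|\ge2$. A C-RASP program that is correct up to length $n$ has at least $\log|\mathcal X|/\log n$ prefix-count nodes. A $p'$-bit uniform-attention transformer that is correct up to length $n$ has $V\ge\log|\mathcal X|/(p'+\log n)$.*

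*Proof.* Consider a program with $s$ count nodes. Their values after a prefix, together with the suffix, determine every stream on the suffix. This follows by induction over positions and, within a position, over program lines. Distinct words of $\mathcal X$ must therefore give distinct count vectors. Hence $|\mathcal X|\le(t+1)^s\le n^s$.

For uniform attention, record the sum of each of the $V$ value coordinates over the prefix. Since $t$ is fixed, these sums and the suffix determine all states on the suffix, by induction over layers. Each sum takes at most $t(2^{p'}-1)+1\le n2^{p'}$ values. Hence $|\mathcal X|\le(n2^{p'})^V$. ∎

**Lemma 2 (The exponential kernel).** *The matrix $G=(e^{q\cdot k})_{q,k\in\mathbb F_p^m}$ is positive definite.*

*Proof.* We include the proof of this classical fact. For $m=1$,
$$x^\top Gx=\sum_{j\ge0}\frac1{j!}\Bigl(\sum_{k\in\mathbb F_p}x_kk^j\Bigr)^2.$$
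This vanishes only at $x=0$, because a Vandermonde matrix on distinct points is invertible. For general $m$, the matrix $G$ is a Kronecker power of this one. ∎

**Configurations.** After a word has been read, define its *tables* $N_1,\dots,N_D\in\mathbb Z^{\mathbb F_p^m}$ and its *configuration* $R=(R_1,\dots,R_D)$ by
$$N_\ell(k)=\sum_{j:\,k_j=k}u_j^{\ell-1},\qquad R_1=N_1,\qquad R_\ell=N_\ell-N_{\ell-1}\quad(\ell\ge2).$$
If a token with key $k$ is appended, its vote at stage $\ell$ is $(GN_\ell)(k)+G(k,k)\,u^{\ell-1}$. Definition 1 therefore gives the following rules.

- A neutral token changes nothing.
- An active token $(k,v,v)$ adds $v$ to $R_1(k)$.
- For a dormant token $(k,v,0)$, let $\ell$ be the least index with $(GN_\ell)(k)<0$. If $\ell$ exists and $\ell<D$, the token adds $v$ to $R_{\ell+1}(k)$. Otherwise it changes nothing.
- Appending $(k,1,0)$ gives an accepted word exactly when $(GN_\ell)(k)<0$ for some $\ell\in[D]$.

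### A.2 C-RASP and Uniform Attention Bounds

A token carries no stage number. The next lemma shows that the input can nevertheless write to each stage separately.

**Lemma 3 (Steering).** *For any integer arrays $R$ and $R'$, some word of length at most $\|R\|+\|R'\|+4D$ changes configuration $R$ into $R'$. If both arrays are supported on the key $0$, the word uses only that key.*

*Proof.* **Pointing to a stage.** For $2\le t\le D$, say that a configuration *points to $t$* if
$$R_1=(t-3)\,\mathbf 1_0,\qquad R_2=\dots=R_{t-1}=-\mathbf 1_0.$$
In that case $N_\ell=(t-2-\ell)\mathbf 1_0$ for $\ell<t$. Since $G(k,0)=1$, we get $(GN_\ell)(k)=t-2-\ell$ for every key $k$. The first negative vote thus occurs at stage $t-1$.

One dormant token can now add $\pm1$ to any chosen entry of $R_t$, and the configuration still points to $t$ afterwards. In every configuration, one active token can add $\pm1$ to any chosen entry of $R_1$. The latter already proves the case $D=1$, so assume $D\ge2$.

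**Upward pass.** Change the first component to $-\mathbf 1_0$, using at most $\|R_1\|+1$ tokens. The configuration now points to $2$. For $t=2,\dots,D-1$, change component $t$ to $-\mathbf 1_0$, and then add $\mathbf 1_0$ to the first component. This takes at most $\|R_t\|+2$ tokens, and the result points to $t+1$.

**Downward pass.** Change component $D$ to $R'_D$, using at most $\|R_D\|+\|R_D'\|$ tokens. For $t=D-1,\dots,2$, subtract $\mathbf 1_0$ from the first component, so that the configuration points to $t$. Then change component $t$ to $R'_t$. This takes at most $\|R'_t\|+2$ tokens. Finally, change the first component from $-\mathbf 1_0$ to $R'_1$, using at most $\|R_1'\|+1$ tokens.

Summing gives the length bound. Every key used is $0$ or lies in the support of $R$ or $R'$. ∎

**Proposition 1 (Many separated prefixes).** *Under the assumptions of Theorem 1, cascaded retrieval has an $n$-separated set of size at least $(n/(3S))^S$.*

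*Proof.* **Prefixes.** Let $2b+1$ be the largest odd integer not exceeding $n/S$. Then $b\ge1$ and $2b+1\ge n/(3S)$. There are $(2b+1)^S$ configurations with entries in $\{-b,\dots,b\}$. By Lemma 3, each is reached from the zero configuration by a word of length at most $Sb+4D$. Choose one such word for each configuration, and pad it with neutral tokens to exactly that length.

**Separating suffixes.** Take two of these configurations $R\ne R'$, with tables $N$ and $N'$. Let $t$ be the least index with $N_t\ne N'_t$, and set $\delta=N'_t-N_t$. By Lemma 2, $(G\delta)(q)\ne0$ for some key $q$. After exchanging $R$ and $R'$ if necessary, we may assume $(G\delta)(q)<0$.

Append to both prefixes a word that steers $R$ to zero. For each appended token, the values $u^0,\dots,u^{t-1}$ depend only on the appended word and on the initial tables with index below $t$. These agree in the two runs, so table $t$ receives the same increments in both.

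The first run therefore ends with all tables equal to zero, while the second ends with table $t$ equal to $\delta$. Appending $(q,1,0)$ makes the first word rejected and the second accepted.

**Length.** Since $S\ge64D$, the total length is at most
$$2(Sb+4D)+1\le S(2b+1)\le n.$$
∎

Lemma 1 and Proposition 1 give the displayed bounds in parts 2 and 3 of Theorem 1. Both bounds tend to $S$ as $n\to\infty$. The node count and $V$ are integers, so they are at least $S$ for sufficiently large $n$.

### A.3 Content-Dependent Attention Upper Bound

**Proposition 2 (One layer computes one stage).** *For $p\ge f+6$, one standard layer with one head, $26$ hidden units, and parameters in $\mathbb F_p$ maps the states $(k_i,\epsilon v_i,\epsilon u_i^{\ell-1})$ to the states $(k_i,\epsilon v_i,\epsilon u_i^{\ell})$.*

*Proof.* **Attention.** The query and key maps select the first $m$ coordinates, and the value map selects the last. The ratio in (1) lies in $[-\epsilon,\epsilon]$ and has the sign of $\Phi_i^\ell$. After rounding down, the head output is $\epsilon\alpha$ with $\alpha\in\{-1,0,1\}$, and $\alpha=-1$ exactly when $\Phi_i^\ell<0$.

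Let $W_O$ add three times this output to coordinate $m+1$. Dropping indices, the state is now $(k,\ \epsilon(v+3\alpha),\ \epsilon u)$.

**Feedforward network.** The integer $z=v+3\alpha+9u$ lies in $[-13,13]$. It determines $(v,\alpha,u)$, which are its balanced ternary digits. We must add $\epsilon F_1(z)$ and $\epsilon F_2(z)$ to the last two coordinates, where
$$F_1(z)=-3\alpha,\qquad F_2(z)=\begin{cases}v-u&\text{if }\alpha=-1,\\0&\text{otherwise.}\end{cases}$$
Both functions are integer-valued and bounded in magnitude by $3$. On the integers in $[-13,13]$, any such function $F$ satisfies
$$\epsilon F(z)=\epsilon F(-13)+\sum_{t=-13}^{12}c_t\operatorname{ReLU}(\epsilon z-\epsilon t),$$
with $c_{-13}=F(-12)-F(-13)$ and $c_t=F(t+1)-2F(t)+F(t-1)$ for $t>-13$. Since $\epsilon z$ is linear in the state, the same $26$ hidden units compute both corrections.

**Precision.** All weights are integers of magnitude at most $12$. The biases, and all activations other than key coordinates, are multiples of $\epsilon$ of magnitude at most $26\epsilon$. These numbers lie in $\mathbb F_p$ when $p\ge f+6$. ∎

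Embed $(k,v,u)$ as $(k,\epsilon v,\epsilon u)$, apply this layer $D$ times, and accept when the last coordinate is positive. This completes the proof of Theorem 1.

**Remark (tightness for this task).** For every $n$, cascaded retrieval up to length $n$ has a program with $2S$ nodes. For each stage $\ell$ and key $k$, count separately the tokens with key $k$ that have $u^{\ell-1}=1$ and those that have $u^{\ell-1}=-1$. These counts and the current key determine the vote at stage $\ell$.

## B The Worst-Case Cost of Simulation

### B.1 Simulation by Histograms

The upper bound reorganizes the enumeration of Yang and Chiang (2024) and Yang et al. (2025). We count the states that are attended to, and reuse those counts for all queries and heads.

**Proposition 3 (Histogram simulation).** *Both $\operatorname{cost}(D,d,p)$ and $\operatorname{cost}^{\mathrm{wr}}(D,d,p)$ are at most $D\,2^{pd}$. In the weight-rounded model, one program works at all lengths.*

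*Proof.* We inductively define Boolean streams $P_{\ell,h}$, for $h\in\mathbb F_p^d$, which hold when the state after $\ell$ layers is $h$. For $\ell=0$, these are disjunctions of symbol tests. Given the streams for some $\ell<D$, introduce the $2^{pd}$ nodes
$$C_{\ell,h}(i)=\#[j\le i:P_{\ell,h}(j)].$$
Once the current state is fixed, every numerator and denominator in (1) or (2) is a linear form in these counts. The next state is therefore a function of the current state and the counts. Up to length $n$, this function needs no additional nodes. After $D$ layers, acceptance is a disjunction of the streams $P_{D,h}$.

In model (2), each output coordinate is the rounding of a ratio $A/B$ of linear forms with rational coefficients. When $B>0$, it is determined by the finitely many tests $A\ge\theta B$ with $\theta\in\mathbb F_p$. The test $B=0$ and the fallback average are handled in the same way. After clearing denominators, all of these are C-RASP comparisons that do not depend on $n$. ∎

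### B.2 A Matching Lower Bound

We now remove the two control coordinates. A few reserved states run the cascade with the single key $0$. Every other state carries data, and the cascade determines the layer in which a data state moves to a neighboring state.

**Proposition 4 (Almost every count is necessary).** *For $p\ge4$, there is a one-head $p$-bit transformer of depth $D$ and width $d$ with the following property. For every integer $b\ge1$, its language has an $O(b)$-separated set of size $(b+1)^{D(2^{pd}-11^d-1)}$. The implied constant does not depend on $b$.*

*Proof.* **States.** Number the elements of $\mathbb F_p$ by $0,\dots,2^p-1$ in increasing order, so that subtracting $\epsilon$ decrements the number by one. We use these numbers for the coordinates of a state. Encode the five pairs in $\mathcal C$ by $1,3,5,7,9$.

A *control state* has one of these five codes in each coordinate. A *data state* is any state outside $\{0,\dots,9\}^d$. The alphabet consists of the control and data states, each embedded as itself. The *neutral token* has the code of $(0,0)$ in every coordinate.

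Let $U$ be the set of states with some coordinate at least $11$. Let $\top$ be the state whose coordinates all equal $2^p-1$, and set $U^\circ=U\setminus\{\top\}$. Then
$$|U^\circ|=2^{pd}-11^d-1.$$
For each $h\in U^\circ$, choose a coordinate $r(h)$ in which $h$ is not maximal. Let $h^+\in U$ be the state obtained by incrementing that coordinate.

**Construction.** All layers are identical, and $W_O$ is the identity.

- A control state has query and key zero. Coordinate $r$ of its value is $\epsilon u$, where $(v,u)$ is the pair coded in its coordinate $r$.
- A data state uses itself, viewed as a vector in $\mathbb F_p^d$, as query and key. Its value is $\epsilon(1,\dots,1)$.
- The map $g$ fixes data states. On $\{0,\dots,9\}^d$ it acts coordinate-wise. It fixes odd numbers, and sends an even number $c$ to the code of $(v,v)$, where $(v,u)$ is the pair with code $c+1$.

No other state occurs at the input of a layer. The transformer accepts when the coordinates of its final state have an odd sum.

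All words below begin with the neutral token. Each coordinate of the ratio in (1) then lies strictly between $-\epsilon$ and $\epsilon$. The head therefore decrements a coordinate if its numerator is negative, and otherwise leaves it unchanged. Control tokens remain control states, and in the words we construct, data tokens remain data states.

**Behavior of the layers.** After a prefix, let $P$ be its number of data tokens, and let $H_\ell$ be the histogram of their states at the input of layer $\ell$. Let $Y_{\ell,r}$ be the sum, over its control tokens, of the entry $u$ coded in coordinate $r$ at the input of layer $\ell$. Let $G$ be the exponential kernel on $\mathbb F_p^d$.

Control tokens attend uniformly. Their coordinate $r$ thus follows Definition 1 with all keys equal to zero, with each data token acting as an active token of value $1$. The tables of this cascade are $Y_{\ell,r}+P$. Applying Lemma 3 to one coordinate at a time, with the other coordinates neutral, gives our first fact.

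> **(i)** For any integer array $Y'$, some word of control tokens changes $Y$ to $Y'$. The word depends only on $(Y,Y',P)$, has length $O(\|Y\|+\|Y'\|+P+1)$, and changes no $H_\ell$.

Control tokens have key zero, so they receive weight $1$ from every query. This gives the second fact.

> **(ii)** An appended data token that enters layer $\ell$ in state $q$ is decremented there in coordinate $r$ exactly when
> $$Y_{\ell,r}+(GH_\ell)(q)+G(q,q)<0.$$
> In particular, this does not happen when $Y_{\ell,r}=0$.

**Prefixes.** By Lemma 2, the principal submatrix $G_U$ is invertible. Fix a positive integer $J$ that is at least the operator norm of $G_U^{-1}$ for the maximum norm. For every nonzero $\delta\in J\mathbb Z^U$, some entry of $G_U\delta$ then has magnitude at least $1$. Let $\Gamma$ be the largest entry of $G$, and set $P^*=JbD|U^\circ|$.

For each $y\in\{0,\dots,b\}^{[D]\times U^\circ}$, build a prefix as follows. Start with the neutral token, and process the pairs $(t,h)\in[D]\times U^\circ$ in a fixed order.

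- If $t=1$, use (i) to set $Y=0$. Then append $Jy_{1,h}$ copies of $h$. By (ii), they enter every layer in state $h$.
- If $t\ge2$, use (i) to make $Y$ zero except for $Y_{t-1,r(h)}=-\lceil\Gamma P^*\rceil-1$. Then append $Jy_{t,h}$ copies of $h^+$. There are never more than $P^*$ data tokens, so by (ii) these copies enter layers $1,\dots,t-1$ in state $h^+$ and layers $t,\dots,D$ in state $h$.

Finally, set $Y=0$ and append copies of $\top$ until there are exactly $P^*$ data tokens. Pad all prefixes with neutral tokens to a common length $O(b)$. Every histogram $H_t$ lies in $J\mathbb Z^U$.

**Distinct prefixes have distinct histograms.** For $t\ge2$,
$$H_t-H_{t-1}=J\sum_{h\in U^\circ}y_{t,h}\,(\mathbf 1_h-\mathbf 1_{h^+}).$$
The vectors $\mathbf 1_h-\mathbf 1_{h^+}$ are linearly independent. Indeed, in a nontrivial combination, take an $h$ of least coordinate sum among those with a nonzero coefficient. Its entry cannot be canceled.

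The histograms therefore determine $y_{t,h}$ for all $t\ge2$. Subtracting the contributions of those tokens from $H_1$ leaves $Jy_{1,h}$ at each $h\in U^\circ$. Hence they determine all of $y$.

**Separating suffixes.** Take two distinct prefixes, with histograms $H$ and $H'$, and choose $t$ with $H_t\ne H'_t$. By the choice of $J$, and after exchanging the prefixes if necessary, some $q\in U$ satisfies
$$(GH_t)(q)\le(GH'_t)(q)-1.$$
Choose a coordinate $r$ with $q_r\ge11$. Both prefixes have $Y=0$ and $P=P^*$. By (i), one common control word of length $O(b)$ makes $Y$ zero except for
$$Y_{t,r}=-\bigl\lfloor(GH'_t)(q)+G(q,q)\bigr\rfloor.$$
Append this word and then the token $q$.

By (ii), the last token is decremented exactly once in the run with histograms $H$, namely in layer $t$ and coordinate $r$. It remains a data state because $q_r-1\ge10$. In the run with histograms $H'$, it is never decremented. The final coordinate sums have different parities, so exactly one of the two words is accepted. ∎

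Write $E=D(2^{pd}-11^d-1)$. For a constant $C$ independent of $b$, Lemma 1 now gives the lower bounds
$$E\cdot\frac{\log(b+1)}{\log(Cb)}\qquad\text{and}\qquad E\cdot\frac{\log(b+1)}{p'+\log(Cb)}$$
on the node count and on $V$, respectively. Both exceed $E-1$ for large $b$. Together with Proposition 3, this proves part 1 of Theorem 2 and its uniform-attention counterpart.

### B.3 Weight-Rounded Transformers

Rounding the weights can lower the rank of $G$, so we replace it by a kernel that rounds to the identity. The next lemma adapts the pigeonhole argument of Behrend (1946) for lattice points on a sphere.

**Lemma 4 (A matching code).** *Let $M=2^{p-1}$, with $p\ge4$ and $d\ge6$. There is a set $Z$ of size $\lceil M^{d-5}/d^2\rceil$, together with vectors $\mathbf q_z,\mathbf k_z\in\mathbb F_p^d$ for $z\in Z$, such that $\mathbf q_z\cdot\mathbf k_z=0$ and $\mathbf q_z\cdot\mathbf k_{z'}<0$ whenever $z\ne z'$.*

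*Proof.* Fix a path $w_0,w_1,\dots$ in $\mathbb Z^{d-1}$ from $0$ to $(M-1,\dots,M-1)$ that increments one coordinate at each step. It has at most $dM$ vertices.

For $z\in\{0,\dots,M-1\}^{d-1}$, let $\rho=z\cdot z<dM^2$. Along the path, $w_t\cdot z$ rises from $0$ to at least $\rho$, in steps smaller than $M$. At the first $t$ with $w_t\cdot z\ge\rho$, we thus have $w_t\cdot z=\rho+\tau$ with $0\le\tau<M$.

There are at most $d^2M^4$ triples $(\rho,t,\tau)$, so one triple is shared by at least $M^{d-5}/d^2$ points. Let $Z$ be a set of such points of the stated size, and define
$$\mathbf q_z=\epsilon\,(z-w_t,\ \tau),\qquad \mathbf k_z=\epsilon\,(z,\ 1).$$
All entries lie in $\mathbb F_p$. For $z,z'\in Z$,
$$\mathbf q_z\cdot\mathbf k_{z'}=\epsilon^2(z\cdot z'-\rho)=-\tfrac{\epsilon^2}{2}\,(z-z')\cdot(z-z').$$
∎

*Proof of Theorem 2, part 2.* We modify the construction of Proposition 4. Since $|Z|\le2^{pd-2}\le|U|$, we can let $U'$ consist of $|Z|$ states of $U$ with the largest coordinate sums. This set contains $\top$ and is closed under $h\mapsto h^+$. Give its states the queries and keys of Lemma 4, and give all other states query and key zero. Keep the values, the map $g$, and the acceptance rule.

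Every score is now at most zero, and every score involving a control token equals zero. Consider the contribution of one position to (2).

- If its score is zero, it contributes its exact value to the numerator and $1$ to the denominator. Here $1\in\mathbb F_p$ because $p\ge f+2$.
- If its score is negative, it holds a data token. Its weighted value lies in $(0,\epsilon)$ in each coordinate and rounds down to zero. Its contribution to the denominator is nonnegative.

The initial neutral token again keeps the ratio strictly between $-\epsilon$ and $\epsilon$. Facts (i) and (ii) therefore hold with $G(q,h)$ replaced by the indicator that the score from $q$ to $h$ is zero. This matrix is nonnegative, and it is the identity on $U'$.

The rest of the proof of Proposition 4 uses only that $G$ is nonnegative and is invertible on the chosen set of states. It applies with $U'$ in place of $U$, and gives $O(b)$-separated sets of size $(b+1)^{D(|Z|-1)}$. Lemma 1 yields the lower bounds as before, and Proposition 3 gives the upper bound. ∎

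## C A Separation over a Fixed Alphabet

*Proof of Theorem 3.* We use a second cascade as a register that holds the current key.

**Construction.** A letter is a pair $(c,c')\in\mathcal C\times\mathcal C$ in which at least one entry is $(0,0)$. There are nine such letters. We call $c$ the *register pair* and $c'$ the *payload*. Embed the letter as $(0,\epsilon c,\epsilon c')\in\mathbb F_p^{m+4}$, where the first $m$ coordinates will hold the key.

The first $pm$ layers apply Proposition 2 to the register pair, with queries and keys equal to zero. They run a cascade with scalar tables $N_1,\dots,N_{pm}$. On words that begin with the fully neutral letter, each head outputs $-\epsilon$ if its vote is negative and $0$ otherwise.

Assign one bit of the two's-complement representation of the key to each of these layers. For bit $j<p-1$ of a key coordinate, let $W_O$ also add $-2^j$ times the head output to that coordinate. For the sign bit, use the factor $2^{p-1}$. A letter with a neutral register pair then acquires the key whose $\ell$-th bit is $1$ exactly when $N_\ell<0$.

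The last $D$ layers apply Proposition 2 to this key and the payload. The transformer accepts when the last coordinate is positive. All weights are integers of magnitude at most $2^{p-1}$, and all biases lie in $\mathbb F_p$, so its description has polynomial length.

**Encoding.** Begin with the fully neutral letter. Encode each token $(k,v,u)$ of a cascaded retrieval input in three steps.

1. Using letters with neutral payload, steer the register from zero to the tables $N_\ell=-\operatorname{bit}_\ell(k)$.
2. Append the letter with neutral register pair and payload $(v,u)$.
3. Steer the register back to zero in the same way. Omit this step for the last token of the input.

The register configuration in step 1 has norm at most $pm$. By Lemma 3, steps 1 and 3 each take at most $5pm$ letters, and we pad them to exactly that length.

Letters with neutral payload contribute nothing to the votes in the last $D$ layers. The encoded word is therefore accepted exactly when the original word is. An input of length at most $n$ has an encoding of length at most $1+n(10pm+1)\le11pmn$.

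**Lower bound.** Encode the prefixes of Proposition 1, keeping step 3 for their last tokens. Their encodings have a common length, and they are separated by the encodings of the original suffixes. This gives an $11pmn$-separated set of size at least $(n/(3S))^S$. By Lemma 1, the node count and $V$ are at least
$$S\cdot\frac{\log(n/(3S))}{\log(11pmn)}\qquad\text{and}\qquad S\cdot\frac{\log(n/(3S))}{p'+\log(11pmn)},$$
respectively. Taking $n=99pmS^2$ proves part 1. Letting $n\to\infty$ proves part 2. ∎

## D Bounds for the Original Retrieval Task

### D.1 The Optimal Number of Counts

Classical coin-weighing schemes identify any subset of $[L]$ from $(2+o(1))L/\log L$ fixed subset counts (Lindström, 1965; Cantor and Mills, 1966). This already gives a depth-one program of that size. A second layer removes the factor of two.

*Proof of Theorem 4, part 1.* **Lower bound.** The $2^L$ databases are $(L+1)$-separated. Lemma 1 gives the bound $L/\log(L+1)$ of Altabaa et al.

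**Buffers.** For large $m$, let $\lambda=\lfloor m-2\log m\rfloor$ and $B=2^\lambda$. Divide the database into $T=L/B$ consecutive blocks of $B$ items. Write $x_{t,j}\in\{0,1\}$ for the value of item $j$ in block $t$. Because the key order is fixed, each database token determines its pair $(t,j)$.

For $\pi\in\{0,1\}$ and $j\in[B]$, let the node $A_{\pi,j}$ count the items $(t,j)$ with $t\equiv\pi\pmod2$ and $x_{t,j}=1$. Define
$$y_{t,j}=x_{t,j}\oplus x_{t-2,j}\oplus x_{t-4,j}\oplus\cdots,$$
where the sum runs over positive block indices. The node $A_{t\bmod2,\,j}$ is constant throughout block $t+1$, and its parity there is $y_{t,j}$.

**Packing.** For $t<T$, cut the string $y_{t,1}\cdots y_{t,B}$ into $\lceil B/\lambda\rceil$ pieces of at most $\lambda$ bits. Read piece $c$ as an integer $Y_{t,c}<B$. Let the node $C_{t,c}$ count the items $(t+1,j)$ with $j\le Y_{t,c}$.

This predicate depends only on the current token and on buffer counts bounded by $L$, so $C_{t,c}$ has counting depth two. Its final value is $Y_{t,c}$.

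**Output.** At the query position, the nodes $C_{t,c}$ determine $y_{t,j}$ for $t<T$, and the buffers determine $y_{T,j}$. The program returns $x_{t,j}=y_{t,j}\oplus y_{t-2,j}$ for the queried pair, where $y_{0,j}=y_{-1,j}=0$. The number of nodes is at most
$$2B+T\lceil B/\lambda\rceil\ \le\ \frac{2L}{m^2}+\frac L\lambda+2m^2\ =\ \Bigl(1+O\bigl(\tfrac{\log m}m\bigr)\Bigr)\frac Lm.$$
∎

### D.2 Uniform Attention with Monotone Rounding

*Proof of Theorem 4, part 2.* Consider one value coordinate, and let $\sigma$ be its sum over the database. The query position depends on this sum only through the function
$$\varphi_\sigma:\mathbb F_p\to\mathbb F_p,\qquad \varphi_\sigma(w)=\operatorname{round}\Bigl(\frac{\sigma+w}{L+1}\Bigr),$$
which it evaluates at its own value $w$. By induction over layers, these $V$ functions and the query token determine the answer. Distinct databases must therefore give distinct tuples of functions.

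Since rounding is nondecreasing, $\varphi_\sigma$ is pointwise nondecreasing in $\sigma$. Distinct functions in this family thus have distinct values of the integer $\sum_{w\in\mathbb F_p}\varphi_\sigma(w)/\epsilon$. That integer takes at most $2^p(2^p-1)+1\le2^{2p}$ values. Hence $2^{2pV}\ge2^L$, which gives $V\ge2^m/(2p)$. ∎
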